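# The Optimal Denoiser in Point Cloud Diffusion from a (Single) Integration by Parts

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models for molecules and proteins are often trained on randomly rotated point clouds, with targets aligned to the noisy input. Daigavane et al. (2025) explained this practice. The ideal target is given by the mean of a matrix Fisher distribution on $SO(3)$, alignment is the leading term of its small-noise expansion, and the next two terms are explicit. They obtained these terms by Laplace's method and computer algebra. We give a short proof by hand. One integration by parts on the unit quaternions gives an exact identity between moments. A first choice of test function bounds the moments, and a second gives a linear equation from which both corrections can be read off. No integral is evaluated or truncated. The proof extends to all orders, and it replaces the error $O(\sigma^5)$ by an explicit $O(\sigma^6)$ bound valid at every noise level.

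## 1 Introduction

A diffusion model learns to recover a sample $x$ from a copy $y$ corrupted by Gaussian noise of size $\sigma$. If $x$ is a point cloud with no preferred orientation, one also rotates it at random during training. It is then common to take as the target the rotation of $x$ closest to $y$, computed by the algorithm of Kabsch (1976) and Umeyama (1991).

Daigavane et al. (2025) showed that this target approximates the *optimal conditional denoiser* $D^*(y;x,\sigma)$. Their main result is the expansion

$$D^*(y;x,\sigma)=U\big(I+\sigma^2C_1(S)+\sigma^4C_2(S)\big)V^\top\circ x+O(\sigma^5),$$

where $y^\top x=USV^\top$, the alignment is $UV^\top$, and $C_1,C_2$ are explicit. They expand the partition function in exponential coordinates, differentiate the resulting series, and use Mathematica for the coefficients.

Directional statistics offers other routes. Suvorova et al. (2020) obtained $C_1$ from an asymptotic series for the partition function, and Lee (2018) wrote this function and its derivatives as integrals of Bessel functions. Quaternions turn the matrix Fisher distribution into a Bingham distribution (Prentice, 1986; Wood, 1993). Its concentrated limit was expanded by Kent (1987) on the two-sphere, and by Wu et al. (2026) in all dimensions, with explicit remainders, using Hankel contours. The shortest route we know along these lines projects the quaternion sphere onto a ball and applies Laplace's method. That still requires cutting away a singular Jacobian, bounding a Taylor remainder and the tails, computing Gaussian moments, and dividing two series.

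Can the mean be found without approximating any integral? We keep the quaternion reduction and replace all the later steps by one identity, used twice.

Identities of this kind are known as Stein identities, and they are used for estimation on spheres (Mardia et al., 2016; Fischer et al., 2024). The simplest case of ours is the Euler–Darboux equation in Sei and Kume (2013, Lemma 3). Combining such identities with moment bounds to obtain expansions is the Dyson–Schwinger method of random matrix theory (Guionnet, 2019). Our contribution is the choice of test functions. With this choice the identity proves its own moment bounds, and the equations for the three unknown moments decouple.

- In Section 3, we recall why the optimal denoiser is given by a matrix Fisher mean.
- In Section 4, we pass to quaternions and identify alignment with the mode.
- In Section 5, we state and prove the expansion. The new argument is Section 5.1.
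- In Section 6, we show that $\sigma^6$ is the true order of the error.

## 2 Problem Setup

**Point Clouds**: A point cloud is a matrix $x\in\mathbb R^{N\times3}$, with Frobenius norm $\|x\|$. A $3\times3$ matrix $A$ acts on it by $A\circ x=xA^\top$. Thus $\|A\circ x\|\le\|A\|_{\rm op}\|x\|$.

**Rotational Augmentation**: Draw independently a sample $x$ with $\mathbb E\|x\|^2<\infty$, a Haar-distributed rotation $\mathbf R\in SO(3)$, a noise level $\sigma>0$, and a standard Gaussian $\eta\in\mathbb R^{N\times 3}$. A denoiser $D$ receives $y=\mathbf R\circ(x+\sigma\eta)$ and incurs the loss

$$l_{\rm aug}(D)=\mathbb E\|D(y;\sigma)-\mathbf R\circ x\|^2.$$

**Signed Singular Values**: We write $y^\top x=USV^\top$ with $U,V\in SO(3)$, $S=\operatorname{diag}[s_1,s_2,s_3]$ and $s_1\ge s_2\ge|s_3|$. Whenever $i,j,k$ appear together, $\{i,j,k\}=\{1,2,3\}$. We put

$$\delta=s_2+s_3=\min_{j\ne k}(s_j+s_k)\ge0.$$

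**Unit Quaternions**: The unit quaternions $q=(q_0,q_1,q_2,q_3)$ form the sphere $\mathbb S^3$. We use the standard continuous homomorphism $q\mapsto\mathbf R(q)$ from $\mathbb S^3$ onto $SO(3)$ (see Horn, 1987), whose entries are

$$\mathbf R(q)_{ii}=1-2(q_j^2+q_k^2),\qquad \mathbf R(q)_{ij}=2(q_iq_j\pm q_0q_k).\tag{1}$$

The uniform measure on $\mathbb S^3$ is invariant under quaternion multiplication, so its image is the Haar measure.

## 3 The Optimal Denoiser and the Matrix Fisher Distribution

This section and the next recall known reductions. Define

$$D^*(y;x,\sigma)=\mathbb E[\mathbf R\circ x\mid y,x,\sigma].$$

Regressing on this target is equivalent to the original training problem:

$$l_{\rm aug}(D)=\mathbb E\|D(y;\sigma)-D^*(y;x,\sigma)\|^2+\text{const}.\tag{2}$$

The minimizer is $\mathbb E[D^*(y;x,\sigma)\mid y,\sigma]$. Both facts are in Daigavane et al. (2025), and we include the proof in Appendix A.1. See also Tong et al. (2025) for targets averaged over a group.

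Given $\mathbf R$, $x$ and $\sigma$, the input $y$ is Gaussian with mean $\mathbf R\circ x$ and covariance $\sigma^2I$. Moreover,

$$\|y-\mathbf R\circ x\|^2=\|y\|^2+\|x\|^2-2\operatorname{Tr}[(y^\top x)^\top\mathbf R].\tag{3}$$

By Bayes' rule, the conditional law of $\mathbf R$ given $y,x,\sigma$ has Haar density proportional to $\exp\operatorname{Tr}[F^\top\mathbf R]$, where $F=y^\top x/\sigma^2$. This is the matrix Fisher distribution $\mathrm{MF}(F)$. Writing $M(F)$ for its mean, we have

$$D^*(y;x,\sigma)=M(y^\top x/\sigma^2)\circ x.\tag{4}$$

## 4 Rotational Alignment

Fix $y$, $x$ and $\sigma$, and substitute $\mathbf R=U\mathbf R(q)V^\top$. By (1),

$$\operatorname{Tr}[(y^\top x)^\top\mathbf R]=\operatorname{Tr}[S\mathbf R(q)]=\operatorname{Tr}S-2\sum_{i=1}^3(s_j+s_k)\,q_i^2.\tag{5}$$

This is maximal at $q=(\pm1,0,0,0)$. So $UV^\top$ is a mode of $\mathrm{MF}(F)$, and by (3) it is an optimal alignment of $x$ to $y$. It is unique exactly when $\delta>0$. We assume this from now on, since otherwise $C_1$ and $C_2$ are undefined.

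By (5) and the invariance of Haar measure, $U\mathbf R(q)V^\top$ has law $\mathrm{MF}(F)$ when $q\in\mathbb S^3$ has density proportional to

$$\rho=\exp\Big(-\sum_{i=1}^3\frac{q_i^2}{2v_i}\Big),\qquad v_i=\frac{\sigma^2}{4(s_j+s_k)}.\tag{6}$$

This is a Bingham distribution. It is even in each coordinate, so the off-diagonal entries in (1) have mean zero. With $m_i=\mathbb E[q_i^2]$, we get

$$M(F)=U\operatorname{diag}\big[1-2(m_j+m_k)\big]_{i=1}^3V^\top.\tag{7}$$

It remains to find the three numbers $m_i$.

## 5 Expanding the Optimal Denoiser by Integration by Parts

**Theorem.** *Suppose that $\delta>0$, and let*

$$C_1(S)=-\frac12\operatorname{diag}\Big[\frac1{s_i+s_j}+\frac1{s_i+s_k}\Big]_{i=1}^3,\qquad C_2(S)=-\frac18\operatorname{diag}\Big[\frac1{(s_i+s_j)^2}+\frac1{(s_i+s_k)^2}\Big]_{i=1}^3.$$

*Then, for every $\sigma>0$,*

$$\Big\|M(y^\top x/\sigma^2)-U\big(I+\sigma^2C_1(S)+\sigma^4C_2(S)\big)V^\top\Big\|_{\rm op}\le\frac{75\,\sigma^6}{\delta^3},\tag{8}$$

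*and consequently*

$$\Big\|D^*(y;x,\sigma)-U\big(I+\sigma^2C_1(S)+\sigma^4C_2(S)\big)V^\top\circ x\Big\|\le\frac{75\,\sigma^6}{\delta^3}\,\|x\|.\tag{9}$$

*The expansion continues to every order: there are diagonal matrices $C_3(S),C_4(S),\dots$ such that including all terms up to $\sigma^{2n}C_n(S)$ leaves an error of at most $K_n(\sigma^2/\delta)^{n+1}$ in (8), with $K_n$ depending only on $n$.*

We prove (8) and (9) here. The last assertion follows by repeating the same identity, as we show in Appendix A.2.

### 5.1 For a General Bingham Distribution

Let $q$ have the density in (6), with arbitrary $v_1,v_2,v_3>0$. Put

$$v=\max_iv_i,\qquad w=q_1^2+q_2^2+q_3^2=1-q_0^2.$$

**The Identity**: The operator $L=q_0\partial_i-q_i\partial_0$ generates rotations of the $(q_0,q_i)$-plane. These preserve the uniform measure, so $\int_{\mathbb S^3}Lf=0$ for every smooth $f$. If $g$ is a polynomial in $q_1,q_2,q_3$, then

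$$L(q_0q_i\,g\,\rho)=\Big[(q_0^2-q_i^2)\,g+q_0^2\,q_i\partial_ig-\frac{q_0^2q_i^2}{v_i}\,g\Big]\rho.$$

Integrating gives

$$\boxed{\ \mathbb E\Big[\Big(1+\frac{q_0^2}{v_i}\Big)q_i^2\,g\Big]=\mathbb E\big[q_0^2\,(g+q_i\partial_ig)\big].\ }\tag{10}$$

**The Choice $g=w^n$ Bounds the Moments**: Let $b_n=\mathbb E[q_0^2w^n]$. Sum (10) over $i$, using $\sum_iq_i\partial_iw^n=2nw^n$ and $v_i\le v$:

$$\mathbb E[w^{n+1}]+\frac{b_{n+1}}v\le(2n+3)\,b_n.$$

Both terms on the left are nonnegative, so each is at most the right side. The bound on the second term, together with $b_0\le1$, gives $b_n\le(2n+1)!!\,v^n$. The bound on the first then gives

$$\mathbb E[w^n]=b_n+\mathbb E[w^{n+1}]\le(2n+4)(2n+1)!!\,v^n.\tag{11}$$

In particular, $\mathbb E[w^2]\le120v^2$ and $\mathbb E[w^3]\le1050v^3$.

**The Choice $g=1+w$ Gives the Expansion**: We choose this $g$ because $q_0^2g=1-w^2$ has no term linear in $w$. Multiplied by $v_i$, identity (10) reads

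$$\mathbb E\big[v_iq_i^2(1+w)+q_i^2(1-w^2)\big]=v_i\,\mathbb E\big[1-w^2+2q_i^2(1-w)\big].$$

Collecting terms, we obtain

$$(1-v_i)\,m_i=v_i+\varepsilon_i,\qquad\varepsilon_i=\mathbb E[q_i^2w^2]-v_i\,\mathbb E[w^2+3q_i^2w].\tag{12}$$

Since $q_i^2\le w$, the error $\varepsilon_i$ is a difference of two nonnegative numbers, bounded by $\mathbb E[w^3]$ and $4v\,\mathbb E[w^2]$ respectively. Hence $|\varepsilon_i|\le1050v^3$.

Thus the two corrections are the first two terms of the geometric series $v_i/(1-v_i)$. Precisely,

$$|m_i-v_i-v_i^2|\le1200\,v^3.\tag{13}$$

Indeed, if $v\le1/10$, the left side equals $|v_i^3+\varepsilon_i|/(1-v_i)$, which is at most $1051v^3/0.9$. If $v>1/10$, then $m_i$ and $v_i+v_i^2$ both lie in $[0,1000v^3]$.

### 5.2 For $F=y^\top x/\sigma^2$

Take $v_i$ as in (6), so that $v=\sigma^2/(4\delta)$. By (13), the $i$th diagonal entry in (7) differs from

$$1-2(v_j+v_k)-2(v_j^2+v_k^2)=1+\sigma^2C_1(S)_{ii}+\sigma^4C_2(S)_{ii}$$

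by at most $4800v^3=75\sigma^6/\delta^3$. Since $U$ and $V$ are orthogonal, this proves (8). Then (9) follows from (4). $\qquad\blacksquare$

## 6 The Size of the Error

The bounds hold for each triple $(y,x,\sigma)$ with $\delta>0$. They therefore also apply when $y$ varies with $\sigma$, as it does in training.

We have not optimized the constant $75$, but the exponent is sharp. If $g$ is homogeneous of degree $d$ in $q_1^2,q_2^2,q_3^2$, then (10) and (11) give

$$\mathbb E[q_i^2g]=v_i\,\mathbb E[g+q_i\partial_ig]+O(v^{d+2}).$$

With $g=w^2$, this shows that $\varepsilon_i=v_i\,\mathbb E[q_i^2w]+O(v^4)$. With $g=w$, it shows that $\mathbb E[q_i^2w]=v_i(v_1+v_2+v_3+2v_i)+O(v^3)$. By (12),

$$m_i=v_i+v_i^2+v_i^2\,(v_1+v_2+v_3+3v_i)+O(v^4).$$

The cubic term is positive, so $C_3(S)$ never vanishes.

As a check, for $S=I$ we find

$$M=\Big(1-\frac{\sigma^2}2-\frac{\sigma^4}{16}-\frac{3\sigma^6}{64}+O(\sigma^8)\Big)UV^\top.$$

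The same coefficients result from the closed form $e^\lambda(I_0(2\lambda)-I_1(2\lambda))$ for the partition function of $\mathrm{MF}(\lambda I)$ (Lee, 2018), on setting $\lambda=\sigma^{-2}$ and using the large-argument series of the Bessel functions.

## A Proofs

### A.1 Conditional Averaging Preserves the Training Problem

Let $T=\mathbf R\circ x$, and let $\mathcal G$ be a collection of random variables that includes $y$ and $\sigma$. Conditional expectation is an orthogonal projection in $L^2$, so

$$\mathbb E\|D(y;\sigma)-T\|^2=\mathbb E\big\|D(y;\sigma)-\mathbb E[T\mid\mathcal G]\big\|^2+\mathbb E\big\|T-\mathbb E[T\mid\mathcal G]\big\|^2.$$

If $D(y;\sigma)$ is not square integrable, both sides are infinite. The last term does not involve $D$.

Taking $\mathcal G=(y,x,\sigma)$ gives (2). Taking $\mathcal G=(y,\sigma)$ shows that the minimizer is $\mathbb E[T\mid y,\sigma]$. By the tower property, this equals $\mathbb E[D^*(y;x,\sigma)\mid y,\sigma]$.

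### A.2 The Expansion Continues to Every Order

Consider expressions $c\,v_1^{\beta_1}v_2^{\beta_2}v_3^{\beta_3}\,\mathbb E[h]$, where $c$ is an integer and $h$ is a monomial of degree $d$ in $q_1^2,q_2^2,q_3^2$. Call such an expression a *term of order* $r=\beta_1+\beta_2+\beta_3+d$. Since $h\le w^d$, (11) bounds it by $v^r$ times a constant independent of $v_1,v_2,v_3$.

If $d\ge1$, write $h=q_i^2g$, and let $2a$ be the exponent of $q_i$ in $g$. Multiplying (10) by $v_i$ gives

$$\mathbb E[h]=(2a+1)\,v_i\,\mathbb E[g]+\mathbb E[(w-v_i)h]-(2a+1)\,v_i\,\mathbb E[wg].$$

On the right, the first summand has the same order as $\mathbb E[h]$, and its monomial has lower degree. The other summands consist of terms whose order is one higher. After $d$ such steps, a term of order $r$ becomes a monomial of degree $r$ in $v_1,v_2,v_3$, plus finitely many terms of order $r+1$.

Start from $m_i$, which has order one. By induction on $n$,

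$$m_i=P_{i,1}+\dots+P_{i,n}+(\text{finitely many terms of order }n+1),$$

where $P_{i,r}$ is a homogeneous polynomial of degree $r$ in $v_1,v_2,v_3$. The remainder is at most a constant depending on $n$ times $v^{n+1}$. Comparison with (13) gives $P_{i,1}=v_i$ and $P_{i,2}=v_i^2$. Substituting into (7), with $\sigma^{2r}C_r(S)_{ii}=-2(P_{j,r}+P_{k,r})$, proves the last assertion of the theorem. $\qquad\blacksquare$

### A.3 The Partition Function Follows from the Mean

Daigavane et al. (2025) begin by expanding $Z(\lambda S)=\int_{SO(3)}e^{\lambda\operatorname{Tr}[S\mathbf R]}\,d\mathbf R$. We did not need this expansion, but it follows from the theorem. Since $\operatorname{Tr}[SC_1(S)]=-3/2$, for every $n\ge1$ we have

$$\frac d{d\lambda}\ln Z(\lambda S)=\operatorname{Tr}[S\,M(\lambda S)]=\operatorname{Tr}S-\frac3{2\lambda}+\sum_{r=2}^n\frac{\operatorname{Tr}[SC_r(S)]}{\lambda^r}+O(\lambda^{-n-1}).$$

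Everything after the first two terms is integrable at infinity. Integrating and exponentiating gives, for some $c(S)>0$ and coefficients $L_r(S)$, the asymptotic series

$$Z(\lambda S)\sim c(S)\,\lambda^{-3/2}e^{\lambda\operatorname{Tr}S}\Big(1+\frac{L_1(S)}\lambda+\frac{L_2(S)}{\lambda^2}+\cdots\Big),\qquad\lambda\to\infty.$$
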